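# Multi-armed Higher-order Direct Learning for Minimax Optimal Individualized Treatment Rules with Survival Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct learning estimates an individualized treatment rule (ITR) without a model for the main effect of the covariates. We determine what this robustness costs for survival outcomes. Consider a randomized trial with $n$ patients, $K\ge3$ arms and $p$ covariates, of which $s$ modify the log hazard ratios linearly. We show that the minimax value reduction has order $(s\log p/n)^{2m/(2m+1)}$. Here $m=K-1$ if the baseline hazard is an arbitrary function of time and covariates, and $m=2K-1$ in the Cox model with an arbitrary main effect. If censoring may depend on the treatment as well as on the covariates, then $m=1$ in both models. The number of arms therefore acts as an order of smoothness, although no nuisance function is assumed to be continuous. The rates are attained by finitely many convex, group-penalized fits. We also show that patients in other arms improve the rate at which two given treatments can be compared.

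**Keywords:** Censoring; Divided differences; Minimax rates; Multi-armed treatments; Personalized medicine

## 1 Introduction

An ITR chooses among several treatments on the basis of a patient's covariates. The best rule depends on how the covariates modify the treatment effects, which is often simple. It does not depend on their effect on prognosis, the main effect, which is often complicated. A central aim of statistical work in precision medicine is to learn the former without modeling the latter.

Existing methods fall into three groups. Regression methods model the whole outcome (Qian and Murphy, 2011). Value search methods maximize an estimated value (Zhao et al., 2012). They can attain value reduction $n^{-2/3}$ under a margin condition with exponent one (Kitagawa and Tetenov, 2018). Direct methods estimate only the interactions (Tian et al., 2014; Meng and Qiao, 2022). For multi-armed trials, Qi, Liu, Fu and Liu (2020) introduced angle-based direct learning (AD-learning), which uses all arms jointly instead of in pairs. For continuous outcomes it attains essentially the usual sparse regression rate.

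Much less is known for survival outcomes. Qi et al. (2020) proposed a Cox version of AD-learning. They left its finite sample theory open, along with the removal of their assumption of equal censoring across arms. The obstacle is that an omitted main effect biases hazard ratios even under randomization (Gail et al., 1984). Available guarantees avoid this obstacle through further modeling. High dimensional Cox theory takes the main effect to be sparse and linear (Huang et al., 2013; Fan et al., 2026). Orthogonal methods need sufficiently accurate estimates of it (Gao and Hastie, 2021). Continuously stratified Cox models smooth over the covariates (Sasieni, 1992; Dabrowska, 1997). Value search uses an estimated censoring distribution (Zhou et al., 2023).

In this paper we find the best possible rate when neither the main effect nor the censoring is modeled. The value reduction is a power of $s\log p/n$, with the exponents in Table 1. To our knowledge, this dependence on the number of arms is new.

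**Table 1:** Minimax exponents $2m/(2m+1)$. For starred entries the bounds match up to a logarithmic factor. All other bounds match up to constants.

| Setting | Baseline hazard | Censoring depends on | $m$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|---|---|
| (U) | unrestricted | covariates | $K-1$ | 2/3* | 4/5 | 6/7 |
| (P) | $\lambda_0(t)e^{\mu(\mathbf x)}$ | covariates | $2K-1$ | 6/7* | 10/11 | 14/15 |
| (D) | either | covariates and arm | $1$ | 2/3 | 2/3 | 2/3 |

The mechanism is as follows. Failures before a small time $h$ reveal the hazard ratios with bias of order $h$ and noise of order $(nh)^{-1/2}$. For each patient, the successive terms of the bias are powers of the hazard ratio, with unknown coefficients that are common to all arms. A divided difference across the arms cancels these terms without estimating them. More arms cancel more terms and reduce the bias to $h^m$. We call the resulting method higher-order AD-learning.

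Several ingredients have precedents. Our initial fit is a case-only analysis (Vittinghoff and Bauer, 2006). Durations near zero were used in frailty models by Honoré (1990) and Horowitz (1999), and Ishwaran (1996) obtained rates governed by moments of the frailty. Eliminating heterogeneity by linear contrasts is the idea of functional differencing for panel data (Bonhomme, 2012; Dhaene and Weidner, 2023), where each subject is observed repeatedly. Our lower bounds use randomly chosen rough nuisance functions, as in Robins and Ritov (1997).

Section 2 develops the method for an unrestricted baseline hazard, and Section 3 extends it to the Cox model. Section 4 gives the upper and lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Higher-order Angle Based Direct Learning

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\mathbf B\|_{2,1}$ for the sum of the row norms of $\mathbf B$, and $\mathbf E_n$ for an empirical average. Constants $c,C>0$, and those in $O(\cdot)$, depend only on $K$, on the bounds $L,M,\gamma$ below and on the tuning constants. They do not depend on $n$, $p$ or $s$.

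### 2.1 The Direct Learning Framework

We observe $n$ independent copies of $(\mathbf x,A,Y,\delta)$. Here $\mathbf x=(1,X)$ with $X\in[-1,1]^p$ and $p\ge2$. The treatment $A\in\{1,\dots,K\}$ has known probabilities $\pi(a,\mathbf x)\ge1/L$, and we abbreviate $\pi=\pi(A,\mathbf x)$.

The survival time is $T$ and the censoring time is $T_c$, so that $Y=T\wedge T_c$ and $\delta=\mathbb I(T\le T_c)$. Given $(\mathbf x,A)$, the two times are independent. Follow-up ends at time $1$, and before then $T_c$ has a hazard bounded by $L$.

As in AD-learning, treatment $a$ is coded by a vertex $\mathbf w_a\in\mathbb R^{K-1}$ of a regular simplex. Thus $\|\mathbf w_a\|=1$, $\sum_a\mathbf w_a=0$, and $\mathbf w_a^T\mathbf w_b=-1/(K-1)$ for $a\ne b$. The hazard of $T$ is

$$
\lambda(t\mid\mathbf x,a)=\lambda_0(t\mid\mathbf x)\,u_a,\qquad u_a=e^{\eta_a},\qquad \eta_a=\mathbf w_a^T\mathbf B_0^T\mathbf x, \tag{1}
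$$

where $\|\mathbf B_0\|_{2,1}\le M$ and $1/L\le\lambda_0(t\mid\mathbf x)\le L$. In particular $|\eta_a|\le M$. Put $\Lambda_{\mathbf x}(t)=\int_0^t\lambda_0(v\mid\mathbf x)dv$. All nuisance functions are unknown and merely measurable. We distinguish three settings.

- **(U)** The law of $T_c$ given $(\mathbf x,A)$ does not depend on $A$. Set $m=K-1$.
- **(P)** In addition to (U), $\lambda_0(t\mid\mathbf x)=\lambda_0(t)e^{\mu(\mathbf x)}$. Set $m=2K-1$.
- **(D)** The law of $T_c$ may depend on both $\mathbf x$ and $A$. Set $m=1$.

The value of a rule $d$ is its restricted mean survival time,

$$
V(d)=\mathbf E\int_0^1\exp\{-u_{d(\mathbf x)}\Lambda_{\mathbf x}(t)\}\,dt .
$$

The optimal rule is $d_0(\mathbf x)=\operatorname{argmin}_a\eta_a$. The derivative of the inner integral with respect to $\eta_{d(\mathbf x)}$ lies in $[-C,-c]$. Hence

$$
c\,\mathcal R(d)\le V(d_0)-V(d)\le C\,\mathcal R(d),\qquad \mathcal R(d)=\mathbf E[\eta_{d(\mathbf x)}-\min_a\eta_a]. \tag{2}
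$$

### 2.2 Differencing across Treatment Arms

Fix a window $J=(h/2,h]$ with $h\le1$. Let $N=\delta\,\mathbb I(Y\in J)$ and $\Lambda_{\mathbf x}(J)=\Lambda_{\mathbf x}(h)-\Lambda_{\mathbf x}(h/2)$.

Let $\tilde{\mathbf B}$ be a preliminary estimate, regarded as fixed, with $\|\tilde{\mathbf B}\|_{2,1}\le M$. Define $\tilde\eta_a$ and $\tilde u_a$ from it as in (1), and put $\epsilon_a=\eta_a-\tilde\eta_a$. For each patient, take

$$
\psi_a\propto\prod_{b\ne a}(\tilde u_a-\tilde u_b)^{-1},\qquad \|\boldsymbol\psi\|=1 .
$$

Here and in Section 3, the normalizing factor is positive, and the weights are set to zero if two of the $\tilde u_a$ coincide. These are divided difference weights, so $\sum_a\psi_aP(\tilde u_a)=0$ for every polynomial $P$ of degree at most $K-2$. Define

$$
W=\frac{N}{K\pi\tilde u_A},\qquad U=\frac{\psi_AN}{\pi\tilde u_A}.
$$

**Lemma 1.** *In setting (U),*

$$
\begin{aligned}
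\mathbf E[W\mid\mathbf x]&=\Lambda_{\mathbf x}(J)+h\,O(h+\|\boldsymbol\epsilon\|),\\
\mathbf E[U\mid\mathbf x]&=\Lambda_{\mathbf x}(J)\,\boldsymbol\psi^T\boldsymbol\epsilon+h\,O(h^{K-1}+h\|\boldsymbol\epsilon\|+\|\boldsymbol\epsilon\|^2).
\end{aligned}
$$

With $\tilde{\mathbf w}=\sum_a\psi_a\mathbf w_a$, we have $\boldsymbol\psi^T\boldsymbol\epsilon=\tilde{\mathbf w}^T(\mathbf B_0-\tilde{\mathbf B})^T\mathbf x$. Lemma 1 therefore gives an approximate regression on the modified covariates $\mathbf x\tilde{\mathbf w}^T$. The main effect enters its leading term only as a weight.

### 2.3 Estimation Procedures

Split the sample into $2m-1$ folds of nearly equal size. Every fit uses a fresh fold and is constrained to $\|\mathbf B\|_{2,1}\le M$. The initial estimate $\hat{\mathbf B}_1$ minimizes

$$
\mathbf E_n\Big[\frac{N}{h\pi}\Big\{\log\sum_a\exp(\mathbf w_a^T\mathbf B^T\mathbf x)-\mathbf w_A^T\mathbf B^T\mathbf x\Big\}\Big]+\lambda_n\|\mathbf B\|_{2,1}. \tag{3}
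$$

This is a multinomial regression of the treatment on the covariates among early failures.

For $j=1,\dots,m-1$, set $\tilde{\mathbf B}=\hat{\mathbf B}_j$ and let $\hat{\mathbf B}_{j+1}$ minimize

$$
\mathbf E_n\Big[\frac{Wg^2-2Ug}{2h}\Big]+\lambda_n\|\mathbf B\|_{2,1},\qquad g=\tilde{\mathbf w}^T(\mathbf B-\tilde{\mathbf B})^T\mathbf x. \tag{4}
$$

Since $U=K\psi_AW$, this is a weighted group lasso with response $K\psi_A$. The final estimate is $\hat{\mathbf B}=\hat{\mathbf B}_m$, and the rule is

$$
\hat d(\mathbf x)=\operatorname{argmin}_a\mathbf w_a^T\hat{\mathbf B}^T\mathbf x .
$$

It selects the vertex making the least angle with $-\hat{\mathbf B}^T\mathbf x$. In setting (D), only (3) is used.

## 3 Extension to the Cox Model

In setting (P), the measure $d\Gamma=d\Lambda_{\mathbf x}/\Lambda_{\mathbf x}$ on $J$ does not depend on $\mathbf x$. Each arm then supplies two pieces of information about the function $u\mapsto e^{-u\Lambda_{\mathbf x}(t)}$. Its risk set gives a value, and its failures give a derivative. We use both through the Hermite weights

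$$
\alpha_a\propto\prod_{b\ne a}(\tilde u_a-\tilde u_b)^{-2},\qquad
\beta_a=-2\alpha_a\sum_{b\ne a}\frac1{\tilde u_a-\tilde u_b},\qquad \|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2=1 .
$$

Summing the residues of $P(u)/\prod_a(u-\tilde u_a)^2$ shows that

$$
\sum_a\{\alpha_aP'(\tilde u_a)+\beta_aP(\tilde u_a)\}=0\qquad\text{if }\deg P\le2K-2. \tag{5}
$$

In this setting we redefine $\psi_a=\alpha_a+\beta_a\tilde u_a$ and $\tilde{\mathbf w}=\sum_a\psi_a\mathbf w_a$, and we put $\bar\alpha=\sum_a\alpha_a$. By (5), $\sum_a\beta_a=\sum_a\psi_a=0$.

For each patient, define the processes

$$
F(t)=\frac{\alpha_A\,\delta\,\mathbb I(h/2<Y\le t)}{\pi\tilde u_A},\qquad Z(t)=-\frac{\beta_A\,\mathbb I(Y<t)}{\pi}.
$$

Each correction now uses two fresh folds. On the first we estimate $\Gamma$ by

$$
d\hat\Gamma(t)=\frac{d\,\mathbf E_nF(t)}{\max\{\mathbf E_nZ(t),\,c_0h\}},\qquad t\in J, \tag{6}
$$

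where $c_0>0$ is a tuning constant.

One further order of bias can be removed by extrapolating in time. Let $J_1,J_2$ be the left and right halves of $J$, and put $l_0=1$, $l_1=e^{\hat\Gamma(J_1)}$, $l_2=e^{\hat\Gamma(J)}$. Let $\hat\omega(t)=\hat\omega_i$ on $J_i$, where

$$
\sum_{i=1}^2\hat\omega_i(l_i-l_{i-1})=l_2-l_0,\qquad \sum_{i=1}^2\hat\omega_i(l_i^m-l_{i-1}^m)=0. \tag{7}
$$

Take $\hat\omega=0$ if this system is singular. On the second fold, keep $W$ as before and use

$$
U=\int_J\hat\omega\,(dF-Z\,d\hat\Gamma).
$$

**Lemma 2.** *In setting (P), regard $\hat\Gamma$ as fixed and put $r_\Gamma=\sup_{t\in J}|(\hat\Gamma-\Gamma)(h/2,t]|$. There is $c_1>0$ such that the following holds if $r_\Gamma\le c_1$. We have $|U|\le C\,\mathbb I(Y\le h)$, and*

$$
\mathbf E[U\mid\mathbf x]=\Lambda_{\mathbf x}(J)(\boldsymbol\psi^T\boldsymbol\epsilon-\kappa_0\bar\alpha)+h\,O\{h^m+(h+\|\boldsymbol\epsilon\|)(\|\boldsymbol\epsilon\|+r_\Gamma)\}
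$$

*for a number $\kappa_0$ that does not depend on $\mathbf x$ and satisfies $|\kappa_0|\le\min(1,Cr_\Gamma)$.*

To first order, the error in $\hat\Gamma$ thus acts through one scalar. In (4) we replace $g$ by $g-\kappa\bar\alpha$, add $\lambda_n|\kappa|$ to the penalty, and minimize jointly over $\mathbf B$ and $|\kappa|\le1$. The problem remains convex.

## 4 Theoretical Properties of Higher-order AD-learning

We first state a condition on the covariates.

**Assumption 1.** *For every $k\le\min(p,2K)$ and every $p\times k$ matrix $\mathbf O$ with orthonormal columns, $\mathbf O^TX$ has a density bounded by $Le^{-\|z\|^2/L}$.*

Independent centered covariates with bounded densities satisfy Assumption 1 with $L$ free of $p$; see the Appendix. Next, write $\mathbf B^\circ$ for the matrix $\mathbf B$ without its intercept row.

**Assumption 2.** *The matrix $\mathbf B_0$ has at most $s$ nonzero rows. In settings (U) and (D), $\|\mathbf B_0^\circ(\mathbf w_a-\mathbf w_b)\|\ge\gamma>0$ for all $a\ne b$. In setting (P), $\|\mathbf B_0^\circ\mathbf v\|\ge\gamma\|\mathbf v\|$ for all $\mathbf v$.*

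The first separation condition says that every treatment contrast varies with the covariates, and it allows $\mathbf B_0$ to have low rank. The second implies the first. Together with Assumption 1, either yields the margin condition of Qi et al. (2020) with exponent one.

Each patient contributes only one contrast across the $K$ arms. The next lemma shows that these contrasts nevertheless determine the whole coefficient matrix, so no restricted eigenvalue assumption is needed.

**Lemma 3.** *Suppose that Assumption 1 holds, $\|\tilde{\mathbf B}\|_{2,1}\le M$, and $\tilde{\mathbf B}$ satisfies the separation condition of Assumption 2 with $\gamma/2$. Then*

$$
\mathbf E(\tilde{\mathbf w}^T\mathbf D^T\mathbf x-\kappa\bar\alpha)^2\ge c(\|\mathbf D\|^2+\kappa^2)
$$

*for all $\mathbf D$ and $\kappa$. For the weights of Section 2, the terms involving $\kappa$ are omitted.*

**Theorem 1.** *Let $K\ge2$ and $s\log p\le n$, and suppose that Assumptions 1 and 2 hold. Take*

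$$
h=\Big(\frac{s\log p}{n}\Big)^{1/(2m+1)},\qquad \lambda_n=C_0\sqrt{\frac{\log p}{nh}},
$$

*with $C_0$ sufficiently large and $c_0$ sufficiently small. In each of the settings (U), (P) and (D),*

$$
\mathbf E\|\hat{\mathbf B}-\mathbf B_0\|^2+\mathbf E[V(d_0)-V(\hat d)]\le C\Big(\frac{s\log p}{n}\Big)^{2m/(2m+1)} .
$$

No method can improve this rate, even one that uses all of the follow-up and outputs a nonlinear rule.

**Theorem 2.** *Let $X$ be uniform on $[-1,1]^p$ and $\pi\equiv1/K$. Suppose that $L$ is sufficiently large, $M\ge K\gamma$, $K\le s\le\sqrt p$, and $s(s\log p/n)^{2m/(2m+1)}\le1$. For $K\ge3$, in each of the three settings,*

$$
\inf_{\check d}\ \sup\ \mathbf E[V(d_0)-V(\check d)]\ge c\Big(\frac{s\log p}{n}\Big)^{2m/(2m+1)} .
$$

*The infimum is over all estimated rules, and the supremum is over all models in that setting that satisfy Assumption 2. For $K=2$, the bound holds in (D), and it holds in (U) and (P) with $n\log n$ in place of $n$.*

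**Remark 1.** The lower bound in (U) uses no censoring before the end of follow-up. The lower bounds in (P) and (D) use survival times that are exponential given $(\mathbf x,A)$. Hence the rate $s\log p/n$ is unattainable even in an exponential model.

**Remark 2.** Setting (D) shows that equal censoring across arms is not needed for consistency. Dropping it, however, removes the entire gain in rate from additional arms.

Finally, we compare joint and pairwise learning. Suppose that only treatments 1 and 2 may be prescribed. Let $d_0^{12}$ be the best such rule, and let $\hat d^{12}(\mathbf x)=\operatorname{argmin}_{a\in\{1,2\}}\mathbf w_a^T\hat{\mathbf B}^T\mathbf x$.

**Theorem 3.** *Assume the conditions of Theorem 2, with $K\ge3$ and $s^{5/2}\log p\le n$. Let $\check d$ be any rule with values in $\{1,2\}$ that is estimated without the outcomes in arms $3,\dots,K$. Then*

$$
\sup\ \mathbf E[V(d_0^{12})-V(\check d)]\ge c\Big(\frac{s\log p}{n\log n}\Big)^{\tau},
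$$

*where $\tau=2/3$ in (U) and $\tau=6/7$ in (P). In contrast, $\mathbf E[V(d_0^{12})-V(\hat d^{12})]$ satisfies the bound of Theorem 1.*

With three arms the exponents are already $4/5$ and $10/11$. Thus outcomes under a treatment that will never be prescribed improve the comparison of two other treatments by a power of the sample size.

## 5 Conclusion

We have determined the minimax rate of direct learning for survival outcomes under three sets of conditions on the baseline hazard and the censoring. In each, a sequence of convex fits is optimal. When censoring does not depend on the arm, joint use of all arms improves the rate and not only the constant.

The results have limitations. They treat $K$ as fixed, the randomization probabilities as known, and the log hazard ratios as exactly linear and constant in time. The constant in Lemma 3 comes from compactness and may be small, and we have not studied numerical performance. The window $h$ depends on $s$. Adaptive tuning, the logarithmic gap for two arms, and a growing number of arms remain open.

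## Appendix

Two facts are used throughout. First, $\mathbf P(Y\le h\mid\mathbf x,A)\le Ch$. Second, Assumption 1 gives

$$
(\mathbf E\|\mathbf D^T\mathbf x\|^q)^{1/q}\le C\sqrt q\,\|\mathbf D\|,\qquad q\ge1. \tag{8}
$$

In settings (U) and (P), write $G=\mathbf P(T_c\ge t\mid\mathbf x)$ and $\Lambda=\Lambda_{\mathbf x}(t)$. Both are Lipschitz in $t$. For $t\le h$, we have $G=1+O(h)$ and $\Lambda=O(h)$.

### Proof of Lemma 1

We have

$$
\mathbf E[U\mid\mathbf x]=\int_JG\sum_a\psi_ae^{\epsilon_a}\exp(-\tilde u_ae^{\epsilon_a}\Lambda)\,d\Lambda .
$$

Consider the integrand as a function of $\boldsymbol\epsilon\in[-2M,2M]^K$. At zero it is $O(h^{K-1})$, because $\boldsymbol\psi$ annihilates the Taylor polynomial of degree $K-2$ of $u\mapsto e^{-u\Lambda}$. Its gradient at zero is $\boldsymbol\psi+O(h)$, and its second derivatives are bounded. Taylor's formula and $\Lambda_{\mathbf x}(J)=O(h)$ give the claim for $U$. For $W$, replace $\psi_a$ by $1/K$. The integrand is then $1+O(h+\|\boldsymbol\epsilon\|)$. ∎

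### Proof of Lemma 2

Let $y_a(t)=Ge^{-u_a\Lambda}$ be the probability of being at risk in arm $a$. Since $\sum_a\beta_a=0$,

$$
z_{\mathbf x}(t):=\mathbf E[Z(t)\mid\mathbf x]=\sum_a\beta_ay_a(t)=-G\sum_a\beta_a(1-e^{-u_a\Lambda}).
$$

Differentiating and using $\sum_a\beta_a\tilde u_a=-\bar\alpha$, we obtain

$$
z_{\mathbf x}(0)=0,\qquad \frac{d}{dt}\{z_{\mathbf x}(t)-\bar\alpha\Lambda_{\mathbf x}(t)\}=O(h+\|\boldsymbol\epsilon\|)\quad\text{a.e. on }[0,h]. \tag{9}
$$

Also $\mathbf E[dF(t)\mid\mathbf x]=\{z_{\mathbf x}(t)+R_{\mathbf x}(t)\}d\Gamma(t)$ on $J$, where

$$
R_{\mathbf x}(t)=G\sum_a(\alpha_ae^{\epsilon_a}\Lambda-\beta_a)\exp(-\tilde u_ae^{\epsilon_a}\Lambda).
$$

At $\boldsymbol\epsilon=0$ this is $-G$ times the functional in (5) applied to $u\mapsto e^{-u\Lambda}$. It therefore equals $b(\mathbf x)\Lambda^m+O(h^{m+1})$, where $b(\mathbf x)$ is bounded and free of $t$. The gradient in $\boldsymbol\epsilon$ at zero is $\Lambda\boldsymbol\psi+O(h^2)$, and the second derivatives are $O(h)$. Hence

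$$
R_{\mathbf x}(t)=\Lambda\,\boldsymbol\psi^T\boldsymbol\epsilon+b(\mathbf x)\Lambda^m+h\,O(h^m+h\|\boldsymbol\epsilon\|+\|\boldsymbol\epsilon\|^2). \tag{10}
$$

Let $\omega$ solve (7) with $\Gamma$ in place of $\hat\Gamma$. The density of $\Gamma$ lies between $1/(L^2t)$ and $L^2/t$, so $\Gamma(J_1)$ and $\Gamma(J_2)$ lie in a fixed compact subset of $(0,\infty)$. The system is nonsingular there, by strict convexity of $l\mapsto l^m$. For small $c_1$ it follows that $|\omega|\le C$ and $|\hat\omega-\omega|\le Cr_\Gamma$. Since $\hat\Gamma$ is nonnegative with bounded mass, $|U|\le C\,\mathbb I(Y\le h)$.

We have $\Lambda_{\mathbf x}(t)=\Lambda_{\mathbf x}(h/2)e^{\Gamma(h/2,t]}$. Thus (7) gives, for every $\mathbf x$,

$$
\int_J\omega\Lambda\,d\Gamma=\Lambda_{\mathbf x}(J),\qquad\int_J\omega\Lambda^m\,d\Gamma=0. \tag{11}
$$

Now write

$$
\mathbf E[U\mid\mathbf x]=\int_J\hat\omega R_{\mathbf x}\,d\Gamma-\int_J\hat\omega z_{\mathbf x}\,d(\hat\Gamma-\Gamma).
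$$

By (10) and (11), the first integral is

$$
\Lambda_{\mathbf x}(J)\boldsymbol\psi^T\boldsymbol\epsilon+h\,O\{h^m+h\|\boldsymbol\epsilon\|+\|\boldsymbol\epsilon\|^2+r_\Gamma(\|\boldsymbol\epsilon\|+h^{m-1})\}.
$$

For the second, define $\kappa_0=\int_J\hat\omega\Lambda_{\mathbf x}\,d(\hat\Gamma-\Gamma)/\Lambda_{\mathbf x}(J)$. The factor $e^{\mu(\mathbf x)}$ cancels, so $\kappa_0$ is free of $\mathbf x$. Integration by parts gives $|\kappa_0|\le Cr_\Gamma$, which is at most one for small $c_1$. By (9) and integration by parts, the second integral is

$$
\kappa_0\bar\alpha\Lambda_{\mathbf x}(J)+O\{h(h+\|\boldsymbol\epsilon\|)r_\Gamma\}.
$$

Combining the two expressions proves the lemma. ∎

### Proof of Lemma 3

Normalize so that $\|\mathbf D\|^2+\kappa^2=1$. Put $k=\min(p,2K)$, and choose $\mathbf O$ whose range contains the columns of $\tilde{\mathbf B}^\circ$ and $\mathbf D^\circ$. Then $\tilde{\mathbf w}^T\mathbf D^T\mathbf x-\kappa\bar\alpha=g(\mathbf O^TX)$, where $g$ has the same form with $p$ replaced by $k$. This reduction preserves Frobenius norms and separation. The parameters of $g$ therefore range over a compact set that depends only on $k,K,M,\gamma$.

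*Step 1: $g\neq0$ almost everywhere on $\mathbb R^k$.* Suppose otherwise. Dropping the normalizing factor and multiplying by $\prod_{a<b}(\tilde u_a-\tilde u_b)^3$ turns $g$ into a real analytic function, which must then vanish identically. Put $d_a(z)=\mathbf w_a^T\mathbf D^T(1,z)$. Wherever the $\tilde u_a$ are distinct, the unnormalized weights satisfy

$$
\sum_a\psi_ad_a=\kappa\bar\alpha. \tag{12}
$$

Take a line $z_0+t\mathbf v$ along which the $\tilde\eta_a$ have distinct slopes. Label the arms by increasing slope, and let $t\to\infty$. Put

$$
P_a=\tilde u_a^{a-1}\tilde u_{a+1}\cdots\tilde u_K .
$$

Then $P_1=P_2$, and $P_{a+1}/P_a=(\tilde u_{a+1}/\tilde u_a)^{a-1}$ grows exponentially for $a\ge2$. Up to exponentially small relative errors, the weights of Section 2 satisfy $|\psi_a|=P_a^{-1}$. Those of Section 3 satisfy $\alpha_a=P_a^{-2}$ and $\psi_a=(3-2a)P_a^{-2}$.

In setting (P), multiplying (12) by $P_1^2$ shows that $d_1-d_2-2\kappa\to0$. This function is affine in $t$, so $d_1(z_0)-d_2(z_0)=2\kappa$. Because $\tilde{\mathbf B}^\circ$ has full column rank, every ordering of the slopes occurs for some $\mathbf v$. Exchanging the first two arms gives $\kappa=0$.

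In either setting we now have $\mathbf D\ne0$ and, since $\sum_a\psi_a=0$,

$$
\sum_{a\ge2}\psi_a(d_a-d_1)=0 .
$$

Choose $z_0$ at which the $d_a$ are not all equal. Let $a$ be the smallest index for which $d_a-d_1$ is not identically zero on the line. Its term exceeds all later terms by an exponentially growing factor. This is a contradiction.

*Step 2: uniformity.* Consider

$$
I(t)=\int(1-|g(z)|/t)_+\,Le^{-\|z\|^2/L}\,dz .
$$

By dominated convergence, $I(t)$ is continuous in the parameters of $g$. By Step 1, it decreases to zero as $t\downarrow0$. Dini's theorem gives one $t>0$ with $I(t)\le1/4$ on the whole compact set. Hence $\mathbf P(|g|\le t/2)\le1/2$, and $\mathbf Eg^2\ge t^2/8$. ∎

### Proof of Theorem 1

Both losses are bounded, so we may assume that $h$ is smaller than any fixed constant. Note that $nh=s\log p/h^{2m}$ and $\lambda_n\sqrt s=C_0h^m$.

*Step 1: one penalized fit.* This step adapts the arguments of Negahban et al. (2012) and Loh and Wainwright (2012) to rare events. Write $\theta=(\mathbf B,\kappa)$ and treat $\kappa$ as one more row, omitting it when it is absent. Let $\theta_0=(\mathbf B_0,\kappa_0)$ be feasible. Suppose that the loss $\ell$ of one patient has the following properties.

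1. Every coordinate of $\nabla\ell(\theta_0)$ is bounded in absolute value by $Ch^{-1}\mathbb I(Y\le h)$.
2. For feasible $\theta_0+\Delta$, we have $\ell(\theta_0+\Delta)-\ell(\theta_0)-\langle\nabla\ell(\theta_0),\Delta\rangle\ge S(\Delta)$. Here $S$ is a random quadratic form such that, for all $\Delta=(\mathbf D,\kappa)$,

$$
0\le S(\Delta)\le Ch^{-1}\mathbb I(Y\le h)(\|\mathbf D^T\mathbf x\|^2+\kappa^2),\qquad \mathbf ES(\Delta)\ge c_2\|\Delta\|^2 .
$$

We claim that the penalized minimizer satisfies

$$
(\mathbf E\|\hat\theta-\theta_0\|^q)^{1/q}\le C\{\|\mathbf E\nabla\ell(\theta_0)\|+h^m\},\qquad 2\le q\le2^m. \tag{13}
$$

For a unit vector $\Delta$, (8) gives $\mathbf ES(\Delta)^j\le j!\,C^jh^{1-j}$. By Bernstein's inequality, a deviation of $\mathbf E_nS(\Delta)$ from its mean by a fixed constant has probability at most $2e^{-cnh}$. Let $k=\lfloor c'nh/\log p\rfloor\ge1$, with $c'$ small. Take a union bound over $1/4$-nets of the unit spheres supported on at most $2k$ coordinates. Outside an event of probability $2e^{-cnh}$, all principal submatrices of $(\mathbf E_n-\mathbf E)S$ of size at most $2k$ then have operator norm at most $c_2/4$.

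Split any $\Delta$ into blocks of $k$ coordinates in decreasing order of magnitude. The block norms sum to at most $\|\Delta\|+\|\Delta\|_1/\sqrt k$. Feasible differences satisfy $\|\Delta\|_1\le\sqrt K\|\Delta\|_{2,1}\le C$. For such differences and large $C_0$, it follows that

$$
\mathbf E_nS(\Delta)\ge\frac{c_2}2\|\Delta\|^2-\frac{c_2}{2k}\|\Delta\|_1^2\ge\frac{c_2}2\|\Delta\|^2-\frac{\lambda_n}4\|\Delta\|_{2,1}.
$$

Next let $\mathbf e=(\mathbf E_n-\mathbf E)\nabla\ell(\theta_0)$, and define $\zeta\ge0$ by

$$
\zeta^2=\sum_i\{|e_i|-\lambda_n/(4\sqrt K)\}_+^2 .
$$

Then $|\langle\mathbf e,\Delta\rangle|\le(\lambda_n/4)\|\Delta\|_{2,1}+\zeta\|\Delta\|$. Since $nh\ge\log p$, Bernstein's inequality gives

$$
\mathbf P\{|e_i|>\lambda_n/(4\sqrt K)+y/\sqrt{nh}\}\le2p^{-cC_0}e^{-cy},\qquad y\ge0,
$$

with $c$ free of $C_0$. There are at most $K(p+1)$ coordinates. For large $C_0$, we conclude that $(\mathbf E\zeta^q)^{1/q}\le C/\sqrt{nh}\le Ch^m$.

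Put $\Delta=\hat\theta-\theta_0$. Comparing the objective at $\hat\theta$ and $\theta_0$ gives

$$
\frac{c_2}2\|\Delta\|^2\le\{\|\mathbf E\nabla\ell(\theta_0)\|+\zeta\}\|\Delta\|+\frac{\lambda_n}2\|\Delta\|_{2,1}+\lambda_n(\|\theta_0\|_{2,1}-\|\hat\theta\|_{2,1}).
$$

By sparsity of $\theta_0$, the last two terms sum to at most $\frac32\lambda_n\sqrt{s+1}\,\|\Delta\|$. On the exceptional event $\|\Delta\|\le C$, which contributes $Ce^{-cnh/q}\le Ch^m$. This proves (13).

*Step 2: the initial fit.* Let $\ell$ be the loss in (3). Property 1 is immediate. The Hessian of $\mathbf f\mapsto\log\sum_a\exp(\mathbf w_a^T\mathbf f)$ is at least $c\mathbf I$ on $\|\mathbf f\|\le M$. We may therefore take $S(\mathbf D)=cN\|\mathbf D^T\mathbf x\|^2/h$.

In all three settings,

$$
\mathbf E[N\mid\mathbf x,A=a]=u_a\Lambda_{\mathbf x}(J)+O(h^2)\ge ch .
$$

Lemma 3 with $\tilde{\mathbf B}=\mathbf B_0$ gives $\mathbf E\|\mathbf D^T\mathbf x\|^2\ge c\|\mathbf D\|^2$, so property 2 holds. With $\bar{\mathbf w}=\sum_au_a\mathbf w_a/\sum_au_a$,

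$$
\mathbf E[\nabla\ell(\mathbf B_0)\mid\mathbf x]=h^{-1}\sum_a\{u_a\Lambda_{\mathbf x}(J)+O(h^2)\}\,\mathbf x(\bar{\mathbf w}-\mathbf w_a)^T .
$$

The leading terms sum to zero, so (8) gives $\|\mathbf E\nabla\ell(\mathbf B_0)\|\le Ch$. Write $r_j=\|\hat{\mathbf B}_j-\mathbf B_0\|$. By (13), $\|r_1\|_{L^q}\le Ch$ for $q\le2^m$.

*Step 3: the estimate of $\Gamma$ in setting (P).* Condition on $\tilde{\mathbf B}$, and suppose that $r=\|\tilde{\mathbf B}-\mathbf B_0\|\le r_0$ for a small constant $r_0\le\gamma/4$. Then Lemma 3 applies. Taking $\mathbf D=0$ there gives $\mathbf E\bar\alpha\ge c$, since $0\le\bar\alpha\le\sqrt K$. By (9), $z(t):=\mathbf EZ(t)\ge c_0h$ on $J$, provided that $c_0$, $r_0$ and $h$ are small.

Let $Z^*$ be the denominator in (6). Then $|Z^*-z|\le|\mathbf E_nZ-z|$, and

$$
d(\hat\Gamma-\Gamma)=\frac{d(\mathbf E_n-\mathbf E)F+(\mathbf ER_{\mathbf x}+z-Z^*)\,d\Gamma}{Z^*}.
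$$

By (8) and (10), $|\mathbf ER_{\mathbf x}|\le C(hr+h^m)$. The total variation of $1/Z^*$ on $J$ is at most $Ch^{-2}\mathbf E_n\mathbb I(Y\le h)$. Its $L^q$ norm is $O(1/h)$ for every fixed $q$.

The suprema over $J$ of $|(\mathbf E_n-\mathbf E)F|$ and $|(\mathbf E_n-\mathbf E)Z|$ have $L^q$ norms $O(\sqrt{h/n})$. To see this, symmetrize and order the patients by $Y$. Each supremum is then bounded by a maximum of partial sums of bounded, independently signed terms, one for each patient with $Y\le h$. The inequalities of Doob and Khintchine give the stated bound.

Integration by parts and the Cauchy–Schwarz inequality now yield, for every fixed $q$,

$$
\|r_\Gamma\|_{L^q}\le C\{r+h^{m-1}+(nh)^{-1/2}\}\le C(r+h^{m-1}). \tag{14}
$$

*Step 4: one correction.* In setting (U), put $r_\Gamma=0$ and omit $\kappa$. Condition on all earlier folds, and first suppose that $r\le r_0$ and $r_\Gamma\le c_1$.

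Let $g_0=\boldsymbol\psi^T\boldsymbol\epsilon-\kappa_0\bar\alpha$. The gradient of the loss at $\theta_0$ is $h^{-1}(Wg_0-U)\nabla g$, so property 1 holds. Property 2 holds with

$$
S(\mathbf D,\kappa)=\frac{W}{2h}(\tilde{\mathbf w}^T\mathbf D^T\mathbf x-\kappa\bar\alpha)^2,
$$

by Lemma 3 and $\mathbf E[W\mid\mathbf x]\ge ch$. Lemmas 1 and 2 give

$$
h^{-1}|\mathbf E[Wg_0-U\mid\mathbf x]|\le C\{h^m+(h+\|\boldsymbol\epsilon\|)(\|\boldsymbol\epsilon\|+r_\Gamma)\}.
$$

By (8) and (13), the conditional $L^q$ norm of the new error is at most

$$
C\{h^m+(h+r)(r+r_\Gamma)+r_\Gamma^2\}.
$$

This bound also holds if $r_\Gamma>c_1$, because the new error is at most $2M$. In setting (P), average over $\hat\Gamma$ using (14) and $m\ge3$. In both settings we obtain the bound $C(h^m+hr+r^2)$ given $\tilde{\mathbf B}$. That bound is trivial if $r>r_0$. Hence

$$
\|r_{j+1}\|_{L^q}\le C\{h^m+h\|r_j\|_{L^q}+\|r_j\|_{L^{2q}}^2\}.
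$$

Induction from Step 2 gives $\|r_j\|_{L^q}\le Ch^j$ for $j\le m$ and $q\le2^{m-j+1}$. In particular $\mathbf Er_m^2\le Ch^{2m}$.

*Step 5: the value.* Fix $\hat{\mathbf B}$. Put $r=r_m$ and $\epsilon_a=\mathbf w_a^T(\mathbf B_0-\hat{\mathbf B})^T\mathbf x$. Then

$$
\mathcal R(\hat d)\le\sum_{a\ne b}\mathbf E\big[|\eta_a-\eta_b|\,\mathbb I(|\eta_a-\eta_b|\le|\epsilon_a-\epsilon_b|)\big].
$$

For each pair, choose a two-dimensional projection $\mathbf z=\mathbf O^TX$ that determines both contrasts. We may arrange that $\eta_a-\eta_b$ is an affine function of $z_1$ with slope at least $\gamma$. Also $|\epsilon_a-\epsilon_b|\le2r(1+\|\mathbf z\|)$.

On the ring $k\le\|\mathbf z\|<k+1$, the integrand is at most $2r(k+2)$. It vanishes outside a set of area at most $8r(k+2)^2/\gamma$. Assumption 1 therefore gives

$$
\mathcal R(\hat d)\le Cr^2\sum_{k\ge0}(k+2)^3e^{-k^2/L}\le Cr^2 .
$$

Together with (2), this proves the theorem. ∎

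### Proof of Theorem 2

A *type* is an admissible choice of baseline hazard and censoring law for one patient. We first show that a mixture of types can conceal a change in the hazard ratios after a short initial period. Define

$$
Q=\begin{cases}
\sum_a\prod_{b\ne a}|u_a-u_b|^{-1}&\text{in (U)},\\[2pt]
\sum_a\sum_{b'\ne a}|u_a-u_{b'}|^{-1}\prod_{b\ne a}|u_a-u_b|^{-2}&\text{in (P)},\\[2pt]
1&\text{in (D)}.
\end{cases}
$$

**Lemma 4.** *For each setting and $K\ge2$, there is a fixed finite list of reference types with the following property. Let $\boldsymbol\eta,\boldsymbol\eta^0\in[-M,M]^K$, with $\varepsilon=\max_a|\eta_a-\eta_a^0|$ sufficiently small. Then there is a list of the same length, depending measurably on $(\boldsymbol\eta,\boldsymbol\eta^0)$, such that*

$$
\mathrm{KL}(P_a,P_a^0)\le C\varepsilon^2\min\{1,(\varepsilon Q)^{1/m}\}\qquad\text{for every arm }a.
$$

*Here $P_a$ is the law of $(Y,\delta)$ under $\eta_a$ and a uniformly drawn type from the new list. The law $P_a^0$ is defined likewise from $\eta_a^0$ and the reference list. In (P) and (D), all baseline hazards are constant in time.*

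*Proof.* Put $u_a^0=e^{\eta_a^0}$. If $\varepsilon=0$ or $Q=\infty$, use the reference list, for which the divergence is $O(\varepsilon^2)$. Otherwise let $t_*=(C_1\varepsilon Q)^{1/m}$, with $C_1$ large. Put $\chi(t)=\chi_0(t/t_*)$, where $\chi_0$ is a fixed smooth function that increases from $0$ on $[0,1]$ to $1$ on $[2,\infty)$.

We use one fact about divided differences, denoted by square brackets. Fix distinct $\nu_1,\dots,\nu_l\in[1,2]$, and consider the $l\times l$ matrix

$$
\mathbf H(\mathbf v)_{jk}=(v\mapsto e^{-\nu_kv})[v_1,\dots,v_j].
$$

It is smooth in $\mathbf v$, including at repeated nodes. It is always nonsingular, because a nonzero combination of $l$ real exponentials has at most $l-1$ real zeros counted with multiplicity. Thus $\mathbf H^{-1}$ and its derivatives are bounded on compact sets.

*Setting (U).* Use $l=K$ types with no censoring before time $1$. Type $k$ has cumulative baseline hazard $t\{\nu_k+g_k(t)\}$, and the reference list has $\mathbf g=0$. Define

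$$
\Phi(\mathbf g,v)=\frac1K\sum_k\int_0^{\nu_k+g_k}e^{-vy}\,dy .
$$

The distribution function in arm $a$ is $tu_a\Phi(\mathbf g(t),tu_a)$. We solve

$$
\Phi(\mathbf g(t),tu_a)-\Phi(0,tu_a)=\chi(t)b_a(t),\qquad a=1,\dots,K, \tag{15}
$$

where $b_a(t)=(u_a^0/u_a)\Phi(0,tu_a^0)-\Phi(0,tu_a)$. Both $b_a$ and $b_a'$ are $O(\varepsilon)$.

Take successive divided differences of (15) at the nodes $v_a=tu_a$. The $j$th one on the right is

$$
t^{1-j}\sum_{a\le j}\frac{\chi(t)b_a(t)}{\prod_{b\le j,\,b\ne a}(u_a-u_b)} .
$$

Since the gaps $|u_a-u_b|$ are bounded above, this is $O(\varepsilon Qt^{-m})$. The same bound holds after applying $t\,d/dt$.

The divided differences on the left are smooth in $(\mathbf g,\mathbf v)$. They vanish at $\mathbf g=0$, where their Jacobian in $\mathbf g$ is $\mathbf H(\mathbf v)/K$. The implicit function theorem therefore applies uniformly over the compact set of nodes. It expresses $\mathbf g$ as a smooth function of the nodes and the right side, vanishing when the right side does. Thus $\mathbf g=0$ on $[0,t_*]$, and for $t\ge t_*$,

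$$
\|\mathbf g\|+t\|\mathbf g'\|\le C\varepsilon Qt^{-m}\le C/C_1 .
$$

For large $C_1$, the baseline hazards $\nu_k+g_k+tg_k'$ lie in $[1/2,3]$.

By (15), the distribution functions of $P_a$ and $P_a^0$ differ by $-(1-\chi)tu_ab_a$. The densities thus differ by $O(\varepsilon)\mathbb I(t\le2t_*)$, and the atoms at time $1$ differ by $O(\varepsilon)\mathbb I(1\le2t_*)$. The reference density and atom are bounded below. Bounding KL by the chi-squared divergence proves the claim.

*Setting (P).* Use $l=2K$ types. Type $k$ has constant baseline hazard $\nu_k$ and, in every arm, censoring survival function $e^{-t}\{1+g_k(t)\}$. The reference list has $\mathbf g=0$. Put

$$
\phi(v)=\frac1l\sum_ke^{-\nu_kv},\qquad \phi_t(v)=\frac1l\sum_kg_k(t)e^{-\nu_kv},
$$

with primes on these functions denoting derivatives in $v$. In arm $a$, the probability of being at risk and the failure subdensity are

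$$
y_a(t)=e^{-t}(\phi+\phi_t)(tu_a),\qquad f_a(t)=-e^{-t}u_a(\phi'+\phi_t')(tu_a).
$$

Determine $\mathbf g(t)$ from the $2K$ linear equations

$$
\begin{aligned}
\phi_t(tu_a)&=\chi(t)\{\phi(tu_a^0)-\phi(tu_a)\},\\
\phi_t'(tu_a)&=\chi(t)\{(u_a^0/u_a)\phi'(tu_a^0)-\phi'(tu_a)\}.
\end{aligned}
$$

The prescribed values and derivatives of $u\mapsto\phi_t(tu)$ at the $u_a$ are $O(t\varepsilon)$, also after applying $t\,d/dt$. By the residue formula, its divided differences at $u_1,u_1,\dots,u_K,u_K$ are combinations of these data, with coefficients that are $O(Q)$ and free of $t$. Passing to the nodes $tu_a$ multiplies them by at most $t^{-(2K-1)}=t^{-m}$. Applying $\mathbf H^{-1}$ gives $\mathbf g=0$ on $[0,t_*]$, and for $t\ge t_*$,

$$
\|\mathbf g\|+t\|\mathbf g'\|\le C\varepsilon Qt^{1-m}\le Ct/C_1 .
$$

For large $C_1$, the censoring hazards $1-g_k'/(1+g_k)$ lie in $[1/2,2]$.

By construction, $y_a-y_a^0$ is $1-\chi$ times a function that is $O(t\varepsilon)$ with derivative $O(\varepsilon)$. Also $f_a-f_a^0=(1-\chi)O(\varepsilon)$. The censoring subdensity is $-y_a'-f_a$. Hence both subdensities differ from their reference values by $O(\varepsilon)\mathbb I(t\le2t_*)$, and the atom differs by $O(\varepsilon)\mathbb I(1\le2t_*)$. All reference values are bounded below, and the claim follows as before.

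*Setting (D).* Use two types with baseline hazards $1$ and $2$. In the reference list both have censoring hazard $1$. The share of the second type among those at risk in arm $a$ is then $q^0(t)=1/(1+e^{u_a^0t})$. Define

$$
q=q^0+\chi\,(u_a^0/u_a-1)(1+q^0),\qquad z=-(\operatorname{logit}q)'-u_a .
$$

For small $\varepsilon$, $q$ stays away from $0$ and $1$, and $z=O(\varepsilon+\varepsilon/t_*)$. Thus $|z|\le1$ for large $C_1$.

In arm $a$, give the two types the censoring hazards $1-qz$ and $1+(1-q)z$. Their total hazards differ by $u_a+z$, so the share of the second type at risk is exactly $q$. The observed censoring hazard is therefore $1$. The observed failure hazard is $H=u_a(1+q)$. It differs from $H^0=u_a^0(1+q^0)$ by $O(\varepsilon)\mathbb I(t\le2t_*)$. Consequently

$$
\mathrm{KL}(P_a,P_a^0)=\int_0^1P_a(Y\ge t)\{H\log(H/H^0)-H+H^0\}\,dt\le C\varepsilon^2\min(1,t_*).\qquad∎
$$

We now prove the theorem.

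*Step 1: a family of coefficient matrices.* Write $X=(X',X'')$, where $X'$ contains the first $K-1$ coordinates. The sparse Varshamov–Gilbert construction gives a set $\Xi$ of at least four unit vectors in $\mathbb R^{p-K+1}$, with $\log|\Xi|\ge cs\log p$. Each has at most $s-K+1$ nonzero entries, and their pairwise distances are at least $1/2$. Define $\mathbf B_\xi$ by

$$
\mathbf B_\xi^T\mathbf x=\gamma X'+\rho(\xi^TX'')\mathbf w_1,\qquad \rho=c_3(s\log p/n)^{m/(2m+1)} .
$$

By hypothesis, $\rho|\xi^TX''|\le\rho\sqrt s\le c_3$. For small $c_3\le\gamma/4$, each $\mathbf B_\xi$ satisfies Assumption 2, and $\|\mathbf B_\xi\|_{2,1}\le K\gamma\le M$.

*Step 2: divergence.* At each $\mathbf x$, apply Lemma 4 with $\boldsymbol\eta$ given by $\mathbf B_\xi$ and with $\eta_a^0=\gamma\mathbf w_a^TX'$. Then $\varepsilon=\rho|\xi^TX''|$. Let $\bar P_\xi$ be the resulting law of one observation, and let $\bar P$ be the reference law, which is free of $\xi$.

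Given $X''$, the vector $(\eta_a-\eta_b)_{b\ne a}$ has a bounded density on a bounded subset of $\mathbb R^{K-1}$, for each $a$. For $K\ge3$, the exponents $1/(K-1)$ and $3/(2K-1)$ are less than one. Therefore $\mathbf E[Q^{1/m}\mid X'']\le C$, and (8) gives

$$
\mathrm{KL}(\bar P_\xi,\bar P)\le C\rho^{2+1/m}. \tag{16}
$$

In (D), this also holds for $K=2$. In (U) and (P) with $K=2$, we have $Q^{1/m}\le C/|\eta_1-\eta_2|$. Integrating the minimum in Lemma 4 then gives

$$
\mathrm{KL}(\bar P_\xi,\bar P)\le C\rho^{2+1/m}\log(1/\rho). \tag{17}
$$

In these two cases, replace $n$ by $n\log n$ in the definition of $\rho$. In all cases, $n\,\mathrm{KL}(\bar P_\xi,\bar P)\le\frac14\log|\Xi|$ for small $c_3$.

*Step 3: separation.* Let $\mathcal R_\xi$ be the loss in (2) under $\mathbf B_\xi$. Take $\xi\ne\tilde\xi$, condition on $X''$, and put $y=\rho\xi^TX''$ and $\tilde y=\rho\tilde\xi^TX''$. Decompose $\gamma X'=z\mathbf w_1+\mathbf v$ with $\mathbf v\perp\mathbf w_1$. Under $\mathbf B_\xi$,

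$$
\eta_1-\min_{a\ne1}\eta_a=\frac K{K-1}(z+y-z_*),\qquad z_*=\frac{K-1}K\min_{a\ne1}\mathbf w_a^T\mathbf v .
$$

Consider the event that $\|\mathbf v\|\le\gamma/4$ and $z$ lies in the middle third of the interval between $z_*-y$ and $z_*-\tilde y$. This region lies inside the support of $\gamma X'$, so it has conditional probability at least $c|y-\tilde y|$.

On this event, arm 1 is best by a margin of at least $|y-\tilde y|/3$ under one parameter. Under the other, it is worse than the best arm by at least that amount. Hence every rule $d$ satisfies

$$
\mathcal R_\xi(d)+\mathcal R_{\tilde\xi}(d)\ge c\,\mathbf E(y-\tilde y)^2\ge c\rho^2 .
$$

Given an estimated rule $\check d$, estimate $\xi$ by minimizing $\mathcal R_\xi(\check d)$ over $\Xi$. By Fano's inequality and Step 2, the average error probability under the laws $\bar P_\xi^n$ is at least $1/4$. Thus, for some $\xi$,

$$
\mathbf E_{\bar P_\xi^n}\mathcal R_\xi(\check d)\ge c\rho^2. \tag{18}
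$$

*Step 4: return to model (1).* The mixture $\bar P_\xi$ need not belong to the model. Partition the cube into $n'$ cells of equal volume, and draw an independent uniform type index for each cell. Give a patient with covariates $\mathbf x$ the type with that index in the list constructed at $\mathbf x$.

Every realization of the indices defines an admissible model with coefficient $\mathbf B_\xi$. In (P) and (D), its baseline hazard is constant in time and so has the form $e^{\mu(\mathbf x)}$.

With probability at least $1-n^2/n'$, the $n$ patients lie in distinct cells. Given such covariates, their type indices are independent, and the data have the same conditional law as under $\bar P_\xi^n$. The loss $\mathcal R_\xi$ is bounded and does not depend on the indices. Letting $n'\to\infty$ shows that the supremum of $\mathbf E\mathcal R_\xi(\check d)$ over admissible models is at least the left side of (18). Now apply (2). ∎

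### Proof of Theorem 3

Step 5 of the proof of Theorem 1 applies to the single pair $(1,2)$ and gives the upper bound.

For the lower bound, use the $K$-armed family $\mathbf B_\xi$ above, but apply Lemma 4 only to arms 1 and 2. Its order is then $m_2=1$ in (U) and $m_2=3$ in (P). The resulting types do not depend on the arm, so they are admissible in the $K$-armed trial. Take

$$
\rho=c_3\{s\log p/(n\log n)\}^{m_2/(2m_2+1)} .
$$

The condition $s^{5/2}\log p\le n$ gives $\rho\sqrt s\le c_3$. Once the outcomes of the other arms are discarded, the divergence satisfies (17) with $m_2$ in place of $m$. Step 3 holds with the minimum over $a\ne1$ replaced by $a=2$, and Step 4 is unchanged. ∎

### Verification of Assumption 1 for independent covariates

Rudelson and Vershynin (2015, Theorem 1.1) prove the following. If a random vector has independent coordinates with densities bounded by $b$, then each $k$-dimensional orthogonal projection has density at most $(Cb)^k$, for an absolute constant $C$.

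Let the coordinates of $X$ also be centered and lie in $[-1,1]$. Tilting the law of $X$ by $\exp(v^T\mathbf O^TX)$ preserves independence and leaves the coordinate densities at most $be^{2\|v\|}$. By Hoeffding's lemma, the normalizing constant is at most $e^{\|v\|^2/2}$. The density of $\mathbf O^TX$ at almost every $z$ is therefore at most

$$
(Cb)^k\exp(2k\|v\|+\|v\|^2/2-v^Tz).
$$

Letting $v$ tend to $z$ through rational vectors gives the required bound. ∎
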